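\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jj}{\mathrm{j}}

\title{Limits of Variance Feedback for String Stability\\
of a Vehicular Platoon with Unequal Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platoon that feeds back the standard deviation of the errors of the vehicles ahead is known to be String Stable when the gain is small. We ask what really limits this gain, and allow it to differ among the vehicles. Consider feedback of the unsigned standard deviation of the spacing errors, through a local loop with nonnegative impulse response. The mean and the standard deviation of the static gains then determine the limit within a factor $3/2$. If the second is at least $0.663$ times the first, the test is exact: the platoon is Disturbance String Stable if and only if the standard deviation of the gains is below one. When only some vehicles use the feedback, a penetration rate of one half is the worst one. With equal gains, the steady-state limit is $\varphi^{5/2}$, where $\varphi$ is the golden ratio. There, the worst error in a platoon of length $N$ jumps from bounded to $N^{\varphi+o(1)}$. For the variable spacing policy, waves destroy String Stability at a strictly smaller gain. An exact steady-state test is also given for every continuous, positively homogeneous macroscopic function.
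\end{abstract}

\section{Introduction}

String Stability requires the errors in a platoon to admit a bound that does not depend on the number of vehicles \cite{SH}, \cite{BJ}. Mirabilio, Iovine, De Santis, Di Benedetto and Pola \cite{M1}, \cite{M0} obtained it for mesoscopic controllers, where each vehicle reacts to the mean and the variance of the errors of all its predecessors. A related mechanism appears in the variance-driven model of human driving of Treiber, Kesting and Helbing \cite{TKH}, in which gaps are widened in proportion to a local standard deviation of the speeds.

The analysis in \cite{M1} asks that the Input-to-State Stability (ISS) gain from the predecessors to each vehicle be below one. The framework has since been extended to disturbances \cite{M2}, and to heterogeneous vehicles with sampled measurements \cite{MI}. To our knowledge, the available conditions are only sufficient. Moreover, an ISS gain misses a basic feature of a variance: it does not see a shift that is common to all the vehicles. If all of them react in the same way, much of the reaction is not fed back. This raises a question: \emph{is String Stability limited by the size of the macroscopic gain, or by the disagreement among the vehicles about it?}

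We give vehicle $i$ the static gain $\kappa k_i$, where the weights $k_i$ have mean $m$ and standard deviation $s$. Our main case is the unsigned standard deviation. It belongs to the class of macroscopic functions admitted in \cite{M1}, and it is the absolute value of the function proposed there. For feedback of the spacing errors only, and a local loop with nonnegative impulse response, the answer is as follows.
\begin{enumerate}
\item If $s\geq0.663\,m$, only the disagreement matters: Disturbance String Stability holds if and only if $\kappa s<1$. For all other weights, we locate the limit on $\kappa$ within a factor $3/2$.
\item If a fraction $p\leq0.69$ of the vehicles uses the information, the exact limit is $\kappa=1/\sqrt{p(1-p)}$. The worst of all rates is $p=1/2$. Hence a String Stable platoon can lose this property when half of its vehicles switch the feedback off.
\item With equal weights $k_i=1$, a limit remains, because different vehicles observe different sets of predecessors. In steady state it is exactly $\kappa=\varphi^{5/2}=3.330\ldots$, with $\varphi=(1+\sqrt5)/2$. Disturbance String Stability holds for $\kappa\leq2.23$. For the variable spacing policy it fails strictly before $\varphi^{5/2}$.
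\end{enumerate}
In the last two cases, the ISS test cannot go beyond $\kappa=1$. Unequal gains are known to improve the scaling of some linear platoons \cite{BMH}, \cite{Pates}; here they can be the cause of the instability. The discontinuous factor $\mathrm{sign}(\mu)$ used in \cite{M1} is outside our analysis, while its continuous homogeneous approximations are covered in steady state.

Three classical ideas are used in the proofs: the variance update of Welford \cite{Wel}, the derivation of a priori bounds by rescaling and a Liouville theorem \cite{GS}, and the treatment of Hopf bifurcation by the implicit function theorem \cite{CR}. The main new tool is a contraction inequality for the running standard deviation.

Section \ref{s:model} describes the platoon, and Section \ref{s:tools} the tools for its analysis. Section \ref{s:main} contains the String Stability test. Steady states and waves are studied in Section \ref{s:steady}. Section \ref{s:ex} applies the results to partial penetration, and Section \ref{s:concl} concludes.

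\vspace{0.2cm}
\textbf{Notation - } For a real sequence $y$, $\mu_i(y)$ and $\sigma_i(y)$ are the mean and the standard deviation of $y_0,\dots,y_i$, both with normalization $1/(i+1)$. We set $\mu_{-1}=\sigma_{-1}=0$. Note that $\sigma_i$ is a seminorm, and $\sigma_i(y)\leq\max_j|y_j|$. The Euclidean norm is $|\cdot|$, the norm of $\mathcal L_1(0,\infty)$ is $\|\cdot\|_1$, and $|d|^{[0,t]}_\infty=\sup_{[0,t]}|d|$. Convolution in time is denoted by $*$, and $\jj^2=-1$.

\section{Modeling and String Stability definitions}\label{s:model}

\subsection{Platoon modeling}

As in \cite{M1}, the vehicles $i=0,\dots,N$ are double integrators, and each one receives the control input of its predecessor. Let $e_i=\Delta p_i+\Delta\bar p$ be the spacing error of the $i$-th pair, so that $\dot e_i$ is its speed difference. The macroscopic signal is
\begin{equation}\label{psi}
\psi_i=a\,h(\mu_i(e),\sigma_i(e))+b\,h(\mu_i(\dot e),\sigma_i(\dot e)),
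\end{equation}
where $a,b\geq0$ include the constants $\gamma_{\Delta p},\gamma_{\Delta v}$ of \cite{M1}. \emph{Except in Section \ref{s:general}, we take $h(\mu,\sigma)=\sigma$.}

Vehicle $i$ runs one of the two control laws of \cite{M1}, the same for the whole platoon, with $\psi_{i-1}$ replaced by $k_i\psi_{i-1}$. A disturbance $d_i$ is added to the relative acceleration of pair $i$. Saturations are not modeled. With positive gains $K_p,K_v,\lambda,\lambda_1,\lambda_2$, let
\[
Q(z)=z^2+(K_p+K_v)z+1+K_pK_v .
\]
The closed loop for the constant spacing policy is
\begin{equation}\label{cp}
Q(\partial_t)e_i=-\rho_i+d_i,\qquad \dot\rho_i=-\lambda\rho_i+k_i\psi_{i-1}.
\end{equation}
For the variable spacing policy it is
\begin{equation}\label{vp}
\begin{gathered}
Q(\partial_t)(e_i+\rho_{1,i})=d_i,\qquad
\dot\rho_{1,i}=-\lambda_1\rho_{1,i}+\rho_{2,i},\\
\dot\rho_{2,i}=-\lambda_2\rho_{2,i}+k_i\psi_{i-1}.
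\end{gathered}
\end{equation}
With the state $\chi_i=(e_i,\dot e_i,\rho_i)$, both have the form
\begin{equation}\label{cl}
\dot\chi_i=A\chi_i+k_iB\psi_{i-1}+Ed_i,
\end{equation}
where $A$ is Hurwitz, $e_i=C\chi_i$, $\dot e_i=CA\chi_i$ and $CB=0$. The impulse response $g(t)=-Ce^{At}B$ has Laplace transform
\[
G(z)=\frac1{(z+\lambda)Q(z)}\quad\text{or}\quad
G(z)=\frac1{(z+\lambda_1)(z+\lambda_2)},
\]
respectively. The static gain and the peak gain are
\begin{equation}\label{gains}
\kappa=aG(0),\qquad \hat\kappa=a\|g\|_1+b\|\dot g\|_1 .
\end{equation}
They coincide if $b=0$ and $g\geq0$.

The condition $g\geq0$ holds whenever all the poles are real, hence always for (\ref{vp}). For (\ref{cp}) it also holds if $2\lambda\leq K_p+K_v$, which includes the values simulated in \cite{M1}. Indeed, if $Q$ has roots $-c\pm\jj\omega$ with $c\geq\lambda$, then
$g(t)=\omega^{-1}e^{-\lambda t}\int_0^te^{-(c-\lambda)\tau}\sin(\omega\tau)\,d\tau\geq0$.

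The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The weights $k_0,k_1,\ldots$ are nonnegative and bounded, $\mu_i(k)\to m>0$ and $\sigma_i(k)\to s\geq0$.
\end{assumption}

We write $q=m^2+s^2$. The assumption covers periodic patterns and, almost surely, independent draws from a bounded nonnegative distribution with positive mean. The weights in \cite{M1} are $k_i=1$.

\subsection{String Stability definitions}

The first notion is the one used in \cite{SH}, \cite{M1}. The second is the global version of the one in \cite{BJ}. Maxima are over $i=0,\dots,N$.

\begin{definition}[String Stability]
The platoon is String Stable if for each $\epsilon>0$ there is $\delta>0$, independent of $N$, such that $d=0$ and $\max_i|\chi_i(0)|<\delta$ imply $\max_i|\chi_i(t)|<\epsilon$ for all $t\geq0$.
\end{definition}

\begin{definition}[Disturbance String Stability]
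The platoon is Disturbance String Stable (DSS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, independent of $N$, such that all solutions satisfy
\[
\max_i|\chi_i(t)|\leq\beta\big(\max_i|\chi_i(0)|,t\big)+\gamma\big(\max_i|d_i|^{[0,t]}_\infty\big).
\]
\end{definition}

DSS implies the Asymptotic String Stability of \cite{M1}. Since (\ref{cl}) is positively homogeneous, String Stability means that bounded initial states give solutions that are bounded uniformly in $N$ and $t$.

For constant disturbances, put $w_i=d_i/Q(0)$. There is a unique equilibrium, determined by
\begin{equation}\label{ss}
e_i=w_i-\kappa k_i\,h(\mu_{i-1}(e),\sigma_{i-1}(e)).
\end{equation}

\begin{definition}[Steady-state gain]
$\Gamma_N$ is the supremum of $\max_i|e_i|$ in (\ref{ss}) over all $w$ with $\max_i|w_i|\leq1$.
\end{definition}

Applying the DSS estimate to the equilibrium and letting $t\to\infty$ shows that DSS implies $\sup_N\Gamma_N<\infty$.

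\section{Analysis tools}\label{s:tools}

\subsection{Macroscopic limit}

We describe a long platoon by the coordinate $x=i/N$. Let $\mathcal C$ be the space of bounded continuous functions on $(0,1]$. For $f\in\mathcal C$, define
\[
Hf(x)=\frac1x\int_0^xf,\qquad
\cS f=\big[qH(f^2)-m^2(Hf)^2\big]^{1/2}.
\]
For each $x$, the map $f\mapsto\cS f(x)$ is a seminorm. For $\nu\geq0$ we have $\cS x^\nu=F(\nu)x^\nu$, where
\begin{equation}\label{F}
\begin{aligned}
F(\nu)^2&=\frac q{1+2\nu}-\frac{m^2}{(1+\nu)^2}\\
&=\frac1{1+2\nu}\Big(s^2+\frac{m^2\nu^2}{(1+\nu)^2}\Big).
\end{aligned}
\end{equation}
Since $F(\nu)\to0$ as $\nu\to\infty$, we can set $F_*=\max_{\nu\geq0}F(\nu)$.

\begin{lemma}\label{l:limit}
Let $y^n=(y^n_0,\dots,y^n_n)$ be uniformly bounded, with $n\to\infty$. Consider $\mu_{\lfloor nx\rfloor-1}(y^n)$ and $\sigma_{\lfloor nx\rfloor-1}(y^n)$ as functions of $x$.
\begin{enumerate}
\item[(i)] On compact subsets of $(0,1]$, these functions are equicontinuous up to an error $o(1)$. The modulus and the error depend on $y^n$ only through the uniform bound.
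\item[(ii)] Let $y^n_i=k_if^n_i+o(1)$ uniformly in $i$, where the $f^n_i$ are uniformly bounded and $f^n_{\lfloor nx\rfloor}\to f(x)$ locally uniformly on $(0,1]$, with $f\in\mathcal C$. Then the two functions converge locally uniformly to $mHf$ and $\cS f$.
\item[(iii)] If in addition $f(0^+)=f(0)=0$ and $f^n_i=f(i/n)$, the convergence is uniform on $[0,1]$, with limits equal to zero at $x=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{a:limit}.
\end{proof}

Instability of the limit model carries over to the platoon.

\begin{lemma}\label{l:grow}
Let $Z(x,t)$ and $\Psi(x,t)$ be continuous on $[0,1]\times[0,\infty)$, vanish at $x=0$, and satisfy
\[
\partial_tZ=AZ+B\Psi,\qquad \Psi=a\,\cS(CZ)+b\,\cS(CAZ).
\]
If $\Psi(1,\cdot)$ is unbounded, the platoon is not String Stable.
\end{lemma}
\begin{proof}
See Appendix \ref{a:grow}.
\end{proof}

\subsection{A contraction inequality}

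A running standard deviation cannot vary at will along the platoon, because each vehicle adds a nonnegative and bounded amount to the sum of squared deviations. To use this fact, we introduce on $\mathcal C$ the seminorm
\[
\|f\|_*=\sup_{0<x\leq1}\big[s^2f^2+m^2(f-Hf)^2\big]^{1/2}
\]
and the constant
\begin{equation}\label{Phi}
\Phi=\sup_{u>0}\Big[s^2\tanh^2u+\frac{m^2u^2}{\cosh^4u}\Big]^{1/2}\geq s .
\end{equation}

\begin{lemma}\label{l:contr}
Every $f\in\mathcal C$ satisfies
\[
\sup_x\cS f(x)\leq\|f\|_*,\qquad \|\cS f\|_*\leq\Phi\,\|f\|_* .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{a:contr}.
\end{proof}

\section{Mesoscopic String Stability\\ with unequal gains}\label{s:main}

Let $L=\max_{u>0}u/\cosh u=0.66274\ldots$

\begin{theorem}\label{t:main}
Consider (\ref{cp}) or (\ref{vp}) with $h(\mu,\sigma)=\sigma$.
\begin{enumerate}
\item[(i)] If $\hat\kappa\Phi<1$, the platoon is DSS. More precisely, there are $c,\theta>0$, independent of $N$, such that
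\begin{equation}\label{exp}
\begin{aligned}
\max_i|\chi_i(t)|\leq{}& ce^{-\theta t}\max_i|\chi_i(0)|\\
&+c\max_i|d_i|_\infty^{[0,t]}.
\end{aligned}
\end{equation}
\item[(ii)] If $\kappa F_*\geq1$, the platoon is not DSS. If $\kappa F_*>1$, it is not String Stable.
\item[(iii)] Let $b=0$ and $g\geq0$. Then $\kappa F_*<2/3$ is sufficient for DSS. If moreover $s\geq Lm$, then
\[
\text{the platoon is DSS}\iff\kappa s<1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first show that there is $c$ such that, for all $N$, all $T$ and all solutions,
\begin{equation}\label{apriori}
\max_{i\leq N}|\psi_{i-1}|^{[0,T]}_\infty\leq c\,\delta,
\end{equation}
where $\delta=\max_i|\chi_i(0)|+\max_i|d_i|^{[0,T]}_\infty$.

Suppose not. By homogeneity, there is a sequence of solutions for which the left side equals $1$ and $\delta\to0$. For each of them, let the maximum be attained at $i=n$, and shift time so that it is attained at $t=0$. For fixed $i$, induction along the cascade gives $\psi_{i-1}\leq c_i\delta$. Hence $n\to\infty$.

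Extend $\psi_{i-1}$ by zero before the initial time, and put
\[
Z_i(t)=\int_{-\infty}^te^{A(t-\tau)}B\psi_{i-1}(\tau)\,d\tau,\quad i\leq n,\ t\leq0.
\]
The $Z_i$ are uniformly bounded and uniformly Lipschitz in $t$. From the initial time on, $\chi_i=k_iZ_i+O(\delta)$. Therefore, for all $t\leq0$,
\begin{equation}\label{approx}
\psi_{i-1}=a\,\sigma_{i-1}(kCZ)+b\,\sigma_{i-1}(kCAZ)+O(\delta),
\end{equation}
where $kCZ$ is the sequence $(k_jCZ_j)_j$. By Lemma \ref{l:limit}(i) and the Arzel\`a--Ascoli theorem, a subsequence of $\psi_{\lfloor nx\rfloor-1}(t)$ converges locally uniformly on $(0,1]\times(-\infty,0]$. The limit $\Psi$ is continuous, with $0\leq\Psi\leq1$ and $\Psi(1,0)=1$.

Since $g$ and $\dot g$ are integrable, $CZ_{\lfloor nx\rfloor}$ and $CAZ_{\lfloor nx\rfloor}$ converge locally uniformly to $-g*\Psi$ and $-\dot g*\Psi$. Lemma \ref{l:limit}(ii) and (\ref{approx}) give
\begin{equation}\label{ancient}
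\Psi=a\,\cS(g*\Psi)+b\,\cS(\dot g*\Psi),\qquad t\leq0.
\end{equation}
Let $R=\sup_{t\leq0}\|\Psi(\cdot,t)\|_*$, which is finite. By Minkowski's inequality, $\|g*\Psi\|_*\leq\|g\|_1R$ at each time, and similarly for $\dot g$. The second inequality of Lemma \ref{l:contr}, applied to (\ref{ancient}), gives $R\leq\hat\kappa\Phi R$. Thus $R=0$. The first inequality then gives $\Psi\leq\hat\kappa R=0$, which contradicts $\Psi(1,0)=1$.

This proves (\ref{apriori}), and with (\ref{cl}) it yields $\max_i|\chi_i(T)|\leq c'\delta$. Now choose $\theta>0$ so small that $A+\theta I$ is Hurwitz and
\[
\big(a\|e^{\theta t}g\|_1+b\|e^{\theta t}\dot g\|_1\big)\Phi<1 .
\]
By homogeneity, $e^{\theta t}\chi_i$ solves (\ref{cl}) with state matrix $A+\theta I$, disturbance $e^{\theta t}d_i$, and the same output matrices $C$ and $CA$. The argument above applies to this system, and gives (\ref{exp}).

(ii) If $\kappa F_*\geq1$, then $\kappa F(\nu)=1$ for some $\nu\geq0$. By Theorem \ref{t:ss} below, whose proof uses only Lemma \ref{l:limit}, $\Gamma_N$ is unbounded. So DSS fails.

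If $\kappa F_*>1$, choose $\theta>0$ with $(a+b\theta)G(\theta)F_*>1$, and then $\nu>0$ with $(a+b\theta)G(\theta)F(\nu)=1$. Let $\Psi=e^{\theta t}x^\nu$ and $Z=(\theta I-A)^{-1}B\Psi$. Then $CZ=-G(\theta)\Psi$ and $CAZ=-\theta G(\theta)\Psi$, so Lemma \ref{l:grow} applies.

(iii) Here $\hat\kappa=\kappa$. Put $T=\tanh^2u$ and $U=u^2/\cosh^4u$, so that $U\leq L^2(1-T)$. If $s\geq Lm$, then $s^2T+m^2U\leq s^2$, and thus $\Phi=s=F(0)\leq F_*$. The equivalence follows from (i) and (ii).

For general weights, we also use $U\leq0.2005$. Indeed, the maximum of $u/\cosh^2u$ is $0.44774\ldots$, attained where $2u\tanh u=1$. Use this bound for $T\leq0.545$, and $U\leq0.44(1-T)$ for $T\geq0.545$. We obtain
\begin{equation}\label{Phibound}
\Phi^2\leq\max\{s^2,\ 0.545s^2+0.2005m^2\}.
\end{equation}
On the other hand, $F(\varphi)^2=\varphi^{-3}s^2+\varphi^{-5}m^2$, so
\begin{align*}
\tfrac94F_*^2&\geq\tfrac94\big(0.99F(\varphi)^2+0.01F(0)^2\big)\\
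&\geq0.548s^2+0.2008m^2 .
\end{align*}
Together with $F_*\geq s$, this gives $\Phi\leq\frac32F_*$, and (i) applies when $\kappa F_*<2/3$.
\end{proof}

Let us compare this with the ISS test of \cite[Theorem 1]{M1}. Regard pair $i$ as a system driven by its predecessors, and let them hold the alternating errors $\pm1$. Then $\sigma_{i-1}\to1$ as $i\to\infty$, and $|e_i|$ settles at $\kappa k_i\sigma_{i-1}$. A common ISS gain below one therefore requires $\kappa\limsup_ik_i<1$, however it is estimated. Under the hypotheses of the equivalence in (iii), the largest weight is replaced by the standard deviation of the weights, and no further improvement is possible.

\section{Steady states and waves}\label{s:steady}

When the weights are nearly equal, $\kappa s<1$ is no longer the relevant restriction. In this section we find the exact limit in steady state. We then show that transients can impose a strictly smaller one.

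\subsection{General macroscopic functions}\label{s:general}

In this subsection, $h:\mathbb R\times[0,\infty)\to\mathbb R$ is any continuous function with $h(c\mu,c\sigma)=c\,h(\mu,\sigma)$ for $c\geq0$. It turns out that only the profiles $e_i=\mp k_i(i/N)^\nu$ need to be tested.

\begin{theorem}\label{t:ss}
For both spacing policies and all $a,b\geq0$, the sequence $\Gamma_N$ is unbounded if and only if there are $\nu\geq0$ and $\varepsilon\in\{-1,1\}$ such that
\begin{equation}\label{test}
\kappa\,h\Big(-\frac{\varepsilon m}{1+\nu},\,F(\nu)\Big)=\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{a:ss}.
\end{proof}

For $h=\sigma$, it follows that $\Gamma_N$ is bounded if and only if $\kappa F_*<1$. By (\ref{F}), for $\nu>0$ the inequality $F(\nu)\leq s$ is equivalent to $m^2\nu\leq2s^2(1+\nu)^2$. Hence $F_*=s$ if and only if $m^2\leq8s^2$. If $m^2\geq8s^2$, then $F(1)\geq F(0)$, and $F_*$ is attained at some $\nu>0$.

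As a second example, take $h=\mu\sigma/(|\mu|+\eta\sigma)$ with $\eta>0$, a continuous approximation of the function $\mathrm{sign}(\mu)\sigma$ of \cite{M1}. Since $\mu h\geq0$, equation (\ref{test}) has no solution, and $\Gamma_N$ is bounded for every $\kappa$. The bound may depend on $\eta$, and it says nothing about transients.

\subsection{Equal gains}

Let $k_i=1$. Then $F(\nu)=\nu/((1+\nu)\sqrt{1+2\nu})$, and $F'$ has the sign of $1+\nu-\nu^2$. The maximum is at $\nu=\varphi$. Since $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$, we get $F_*=\varphi^{-5/2}$.

\begin{theorem}\label{t:gold}
Let $k_i=1$ and $h=\sigma$, with either spacing policy and any $b\geq0$. If $\kappa<\varphi^{5/2}$, then $\Gamma_N$ is bounded. If $\kappa\geq\varphi^{5/2}$, then
\[
\Gamma_N=N^{\nu_++o(1)},
\]
where $\nu_+\geq\varphi$ is the largest root of $\kappa\nu=(1+\nu)\sqrt{1+2\nu}$. At $\kappa=\varphi^{5/2}$, the exponent is $\nu_+=\varphi$.
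\end{theorem}
\begin{proof}
See Appendix \ref{a:gold}.
\end{proof}

Thus, with equal gains, no growth exponent strictly between $0$ and $\varphi$ occurs.

\subsection{Waves under the variable spacing policy}

Under the hypotheses of the equivalence in Theorem \ref{t:main}(iii), the steady-state test $\kappa F_*<1$ decides DSS. The local response of (\ref{vp}) to $\psi$ has no overshoot, so one could expect the same for all weights. This is false.

\begin{theorem}\label{t:wave}
Consider (\ref{vp}) with $h=\sigma$, $b=0$ and $m^2\geq8s^2$. For all $\lambda_1,\lambda_2>0$ there is $\kappa_1<1/F_*$ such that the platoon is not String Stable for any $\kappa\geq\kappa_1$.
\end{theorem}
\begin{proof}
See Appendix \ref{a:wave}.
\end{proof}

The instability is a power law modulated by a wave that is periodic in $\log i$. By convexity, the oscillation raises the time average of the standard deviation, so a smaller gain is enough to sustain it.

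\section{Partial penetration}\label{s:ex}

\subsection{Gain limits}

Suppose that $k_i\in\{0,1\}$: all the vehicles are observed, but only a fraction $p\in(0,1]$ of them uses the macroscopic signal. Then $m=p$ and $s^2=p(1-p)$.

\begin{corollary}\label{c:pen}
Let $h=\sigma$, $b=0$ and $g\geq0$.
\begin{enumerate}
\item[(i)] If $p\leq1/(1+L^2)=0.694\ldots$, the platoon is DSS if and only if $\kappa<1/\sqrt{p(1-p)}$.
\item[(ii)] If $\kappa<2$, it is DSS for every $p$. If $\kappa=2$, it is DSS if and only if $p\neq1/2$.
\item[(iii)] If $p=1$, it is DSS for $\kappa\leq2.23$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem \ref{t:main}(iii). Since $0.545p(1-p)+0.2005p^2<0.22$, the bound (\ref{Phibound}) gives $\Phi<1/2$ for $p\neq1/2$. With (i), this proves (ii). For $p=1$ we have $\Phi=0.44774\ldots$, which proves (iii).
\end{proof}

\begin{table}[h]
\centering
\caption{Limits on $\kappa$ in the setting of Corollary \ref{c:pen}, truncated to two decimals.}
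\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Penetration rate $p$ & $0.1$ & $0.5$ & $2/3$ & $8/9$ & $1$\\ \hline
ISS test, at best & $1$ & $1$ & $1$ & $1$ & $1$\\ \hline
Sufficient, $1/\Phi$ & $3.33$ & $2$ & $2.12$ & $2.21$ & $2.23$\\ \hline
Necessary, $1/F_*$ & $3.33$ & $2$ & $2.12$ & $3.18$ & $3.33$\\ \hline
\end{tabular}
\end{table}

\subsection{Comments}

Table \ref{tab} evaluates the formulas. For instance, at $\kappa=2.1$ the platoon is DSS if all the vehicles use the signal, and also if one third of them do. If one half do, it is not even String Stable. A design checked at low and at full penetration can therefore fail in between.

With the local gains of \cite{M1}, namely $K_p=1$, $K_v=2$ and $\lambda=\lambda_1=\lambda_2=1.5$, and with $b=0$, DSS holds at every penetration rate exactly when $a<9$ for the constant spacing policy, and $a<4.5$ for the variable one. All the negative results concern uniformity in $N$: each finite platoon is a cascade of stable systems, for any gain.

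\section{Conclusion}\label{s:concl}

For unsigned feedback of the spacing standard deviation through a loop with nonnegative impulse response, the admissible gain is set by the spread of the individual gains once $s\geq Lm$. For equal gains, the steady-state limit is $\varphi^{5/2}$, and under the variable spacing policy the dynamic limit is strictly smaller.

We have not determined the exact dynamic limit for $s<Lm$, where it is known within a factor $3/2$, nor for $b>0$, where only Theorem \ref{t:main}(i)--(ii) applies. Transients under signed macroscopic functions and the effect of saturations are also not addressed here.

\appendices

\section{Proof of Lemma \ref{l:limit}}\label{a:limit}

\begin{proof}
(i) Let $|y^n_i|\leq Y$ and $1\leq i\leq j$. The averages of the first $i$ and of the first $j$ entries differ by at most $2Y(j-i)/j$. The averages of their squares differ by at most $2Y^2(j-i)/j$. The mean and the standard deviation are uniformly continuous functions of these two bounded averages.

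(ii) By Assumption \ref{ass}, the sums of $k_i/n$ and of $k_i^2/n$ over $nx_1\leq i<nx_2$ tend to $m(x_2-x_1)$ and $q(x_2-x_1)$. Approximate $f$ uniformly on $[\eta,1]$ by step functions, and note that the indices below $\eta n$ contribute $O(\eta)$. This gives
\[
\frac1n\sum_{i<\lfloor nx\rfloor}y^n_i\to m\int_0^xf,\qquad
\frac1n\sum_{i<\lfloor nx\rfloor}(y^n_i)^2\to q\int_0^xf^2 .
\]
Division by $\lfloor nx\rfloor/n$ gives pointwise convergence, which is locally uniform by (i).

(iii) For $x\leq\eta$, the two functions and their limits are $O(\max_{[0,\eta]}|f|)+o(1)$. Apply (ii) on $[\eta,1]$ and let $\eta\to0$.
\end{proof}

\section{Proof of Lemma \ref{l:grow}}\label{a:grow}

\begin{proof}
Fix $T$, and let $\hat\chi_i(t)=k_iZ(i/N,t)$. Let $\hat\psi_i$ be the signal (\ref{psi}) computed from $\hat\chi$. By Lemma \ref{l:limit}(iii),
\[
\max_i|\hat\psi_{i-1}(t)-\Psi(i/N,t)|\to0\qquad(N\to\infty)
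\]
for each $t$. The left side is equicontinuous in $t$, so the convergence is uniform on $[0,T]$. Thus $\hat\chi$ solves (\ref{cl}), with $d=0$, up to a residual that tends to zero uniformly.

The vector field of (\ref{cl}) is Lipschitz for the norm $\max_i|\chi_i|$, with a constant independent of $N$. Let $\chi$ be the exact solution with $\chi(0)=\hat\chi(0)$. Gronwall's inequality gives $\max_i|\chi_i(T)-\hat\chi_i(T)|\to0$, and hence $\psi_{N-1}(T)\to\Psi(1,T)$. The initial states are bounded independently of $N$ and $T$. String Stability would therefore make $\Psi(1,\cdot)$ bounded.
\end{proof}

\section{Proof of Lemma \ref{l:contr}}\label{a:contr}

\begin{proof}
Let $\zeta=\cS f$, so that $x\zeta^2=q\int_0^xf^2-m^2x^{-1}(\int_0^xf)^2$. This expression vanishes at $0^+$, and differentiation gives a continuous form of Welford's update:
\begin{equation}\label{welford}
x\,\zeta(x)^2=\int_0^x\big[s^2f^2+m^2(f-Hf)^2\big].
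\end{equation}
The first inequality follows. For the second, we may assume $\|f\|_*=1$, since $\|f\|_*=0$ gives $\zeta=0$.

The operators $H$ and $\cS$ commute with the dilations $f\mapsto f(x_0\,\cdot)$, $0<x_0\leq1$, which do not increase $\|\cdot\|_*$. It is therefore enough to bound $s^2\zeta^2+m^2(\zeta-H\zeta)^2$ at $x=1$. Let $c=\zeta(1)\in[0,1]$. The integrand in (\ref{welford}) lies in $[0,1]$, so
\[
\max\{0,\,x-1+c^2\}\leq x\,\zeta(x)^2\leq\min\{x,\,c^2\}.
\]
If $c=1$, then $\zeta\equiv1$, and the quantity to be bounded is $s^2\leq\Phi^2$.

Otherwise, write $c=\tanh u$ with $u\geq0$. The upper bound gives $H\zeta(1)\leq2c-c^2$. The lower bound, with the substitution $x=(1-c^2)\cosh^2\tau$, gives
\[
H\zeta(1)\geq\int_{1-c^2}^1\sqrt{1-\frac{1-c^2}x}\,dx=c-(1-c^2)u .
\]
Since $c(1-c)\leq(1-c^2)u$, we conclude that
\[
|\zeta(1)-H\zeta(1)|\leq(1-c^2)u=u/\cosh^2u .
\]
The claim follows from (\ref{Phi}).
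\end{proof}

\section{Proof of Theorem \ref{t:ss}}\label{a:ss}

\begin{proof}
Suppose that (\ref{test}) holds. For $\nu'>0$, let $e_i=-\varepsilon k_i(i/N)^{\nu'}$, and define $w$ by (\ref{ss}). By Lemma \ref{l:limit}(iii), uniformly in $i$,
\[
w_i=k_i\Big(\frac iN\Big)^{\nu'}\Big[\kappa h\Big(\frac{-\varepsilon m}{1+\nu'},F(\nu')\Big)-\varepsilon\Big]+o(1).
\]
Also, $\max_i|e_i|\geq|\mu_{N-1}(e)|\to m/(1+\nu')$. The bracket tends to zero as $\nu'\to\nu$. By homogeneity, $\Gamma_N$ is unbounded.

Conversely, let $\Gamma_N$ be unbounded. Put $f_i=\kappa h(\mu_{i-1}(e),\sigma_{i-1}(e))$, so that $e_i=w_i-k_if_i$. After normalization and truncation, there is a sequence of equilibria with
\begin{equation}\label{norm}
\max_{i\leq n}|f_i|=|f_n|=1,\qquad\max_{i\leq n}|w_i|\to0 .
\end{equation}
For fixed $i$, induction gives $|f_i|\leq c_i\max_j|w_j|$, so $n\to\infty$. By Lemma \ref{l:limit}(i) and (ii), a subsequence of $f_{\lfloor nx\rfloor}$ converges to some $f\in\mathcal C$ with
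\[
|f(1)|=1,\qquad f=\kappa h(-mHf,\cS f).
\]

Put $\mu=-mHf$ and $V=qH(f^2)$, so that $\cS f=\sqrt{V-\mu^2}$. Let a prime denote differentiation in $\tau=\log x\leq0$. Then
\[
\mu'=-mf-\mu,\qquad V'=qf^2-V .
\]
By homogeneity, $f^2\leq cV$. Hence $V>0$ at $\tau=0$, and $|V'|\leq c'V$, so $V>0$ everywhere. Define $\xi=\mu/\sqrt V\in[-1,1]$ and
\[
\eta(\xi)=\kappa h(\xi,\sqrt{1-\xi^2}),\qquad \nu(\xi)=\tfrac12\big(q\,\eta(\xi)^2-1\big).
\]
Then $f=\sqrt V\,\eta(\xi)$, and
\begin{equation}\label{ode}
(\log\sqrt V)'=\nu(\xi),\qquad \xi'=-m\eta(\xi)-(1+\nu(\xi))\xi .
\end{equation}

A solution of a scalar equation $\xi'=X(\xi)$ with $X$ continuous is monotone. Indeed, between two times at which it takes the same value, $\int(\xi')^2=\int X(\xi)\xi'=0$. So, as $\tau\to-\infty$, $\xi$ tends to a limit $\xi_0$, which is an equilibrium of the second equation in (\ref{ode}).

Let $\eta_0=\eta(\xi_0)$ and $\nu_0=\nu(\xi_0)$. The first equation in (\ref{ode}) gives
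\begin{equation}\label{rate}
\sqrt V=x^{\nu_0+o(1)}\qquad(x\to0).
\end{equation}
Since $V$ is bounded, $\nu_0\geq0$. Moreover,
\[
\eta_0^2=\frac{1+2\nu_0}q>0,\qquad \xi_0=-\frac{m\eta_0}{1+\nu_0},
\]
and therefore $1-\xi_0^2=\eta_0^2F(\nu_0)^2$. Dividing $\eta_0=\kappa h(\xi_0,\sqrt{1-\xi_0^2})$ by $|\eta_0|$ gives (\ref{test}), with $\nu=\nu_0$ and $\varepsilon=\mathrm{sign}(\eta_0)$.
\end{proof}

\section{Proof of Theorem \ref{t:gold}}\label{a:gold}

\begin{proof}
The case $\kappa<\varphi^{5/2}$ follows from Theorem \ref{t:ss}. Let $\kappa\geq\varphi^{5/2}$.

For the upper bound, fix $\bar\nu>\nu_+$ and suppose that $\Gamma_N/N^{\bar\nu}$ is unbounded. In Appendix \ref{a:ss}, choose $n$ to maximize $|f_i|/i^{\bar\nu}$ over $1\leq i\leq N$, and normalize so that $|f_n|=1$. Then (\ref{norm}) holds, and also $|f_i|\leq(i/n)^{\bar\nu}$. The limit satisfies $|f|\leq x^{\bar\nu}$, so (\ref{rate}) gives $\nu_0\geq\bar\nu$. But $\kappa F(\nu_0)=1$, which contradicts the definition of $\nu_+$.

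For the lower bound, write $y=-e$, and let $\mu_n,\sigma_n$ refer to $y$. Fix a large $n_0$. Choose $w_0,\dots,w_{n_0-1}$ so that $\mu_{n_0-1}=0<\sigma_{n_0-1}$, and let $w_n=0$ for $n\geq n_0$. For these $n$ we have $y_n=\kappa\sigma_{n-1}>0$ and $\mu_{n-1}\geq0$. Put $r_n=\kappa-\mu_{n-1}/\sigma_{n-1}\leq\kappa$ and $\eta_n=1/(n+1)$. Welford's update reads
\begin{equation}\label{upd}
\begin{aligned}
\mu_n&=\mu_{n-1}+\eta_nr_n\sigma_{n-1},\\
\sigma_n^2&=(1-\eta_n)(1+\eta_nr_n^2)\sigma_{n-1}^2 .
\end{aligned}
\end{equation}
Thus $r_{n_0}=\kappa$ and $r_{n+1}=R_n(r_n)$, where
\[
R_n(r)=\kappa-\frac{\kappa-r+\eta_nr}{\sqrt{(1-\eta_n)(1+\eta_nr^2)}} .
\]
On $[0,\kappa]$ we have $R_n'=1+O(\eta_n)$, so $R_n$ is increasing for large $n$. On the same interval, $|R_n(r)-r-\eta_nX(r)|\leq c\eta_n^2$, with
\[
X(r)=\tfrac12\big[\kappa(r^2-1)-r(r^2+1)\big].
\]
For $r=\sqrt{1+2\nu}$, this equals $(1+\nu)\,r\,(\kappa F(\nu)-1)$. Let $r_+=\sqrt{1+2\nu_+}$, and note that $r_+=\kappa\nu_+/(1+\nu_+)<\kappa$.

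If $\kappa>\varphi^{5/2}$, take $\nu\in(\varphi,\nu_+)$ and $\underline r=\sqrt{1+2\nu}$. Then $X(\underline r)>0$, so $R_n(\underline r)\geq\underline r$ for large $n$. If $n_0$ is large, induction gives $r_n\geq\underline r$ for all $n\geq n_0$.

If $\kappa=\varphi^{5/2}$, then $X$ has a double zero at $r_+$. Enlarge $c$ so that $|X(r)|\leq c(r-r_+)^2$ on $[0,\kappa]$, and put $b_n=r_++2c/n$. For large $n$,
\[
R_n(b_n)\geq b_n-\frac{4c^3}{n^2(n+1)}-\frac c{(n+1)^2}\geq b_{n+1}.
\]
If $n_0$ is large, induction gives $r_n\geq b_n\geq\underline r$, where now $\underline r=r_+$ and $\nu=\varphi$.

In both cases, (\ref{upd}) gives $\sigma_n^2\geq(1+2\nu\eta_n-\underline r^2\eta_n^2)\sigma_{n-1}^2$. Hence $\sigma_n\geq c'n^\nu$ with $c'>0$. The disturbance is fixed and bounded, so $\Gamma_N\geq c''N^\nu$ for large $N$. In the first case, let $\nu\to\nu_+$.
\end{proof}

\section{Proof of Theorem \ref{t:wave}}\label{a:wave}

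\begin{proof}
Let $\nu>0$ be a maximizer of $F$. Put $K=\kappa F_*$ and
\[
D(z)=G(0)/G(z)=1+D_1z+D_2z^2,\qquad D_1,D_2>0 .
\]
If $D(\partial_t)y=\kappa\,\cS y$, then the equations of Lemma \ref{l:grow} are satisfied by
\[
Z=(-y,\,-\partial_ty,\,y,\,\partial_ty+\lambda_1y),\qquad\Psi=a\,\cS y .
\]
We look for $y=e^{\theta t}x^\nu P(\omega\log x+\Omega t)$, with $\omega>0$ and $P(\phi)$ of period $2\pi$. Write $\partial=d/d\phi$. The equation becomes
\begin{equation}\label{wave}
D(\theta+\Omega\partial)P=K\,\cT_\omega P/F_*,
\end{equation}
where $\cT_\omega P\geq0$ is given by
\begin{align*}
(\cT_\omega P)^2={}&q(1+2\nu+\omega\partial)^{-1}(P^2)\\
&-m^2\big((1+\nu+\omega\partial)^{-1}P\big)^2 .
\end{align*}
Let $\mathcal H^r$ be the Sobolev space of real $2\pi$-periodic functions. The space $\mathcal H^1$ is a Banach algebra, the two resolvents depend smoothly on $\omega>0$, and $\cT_\omega1=F_*>0$. Hence, near $P=1$, both sides of (\ref{wave}) are smooth $\mathcal H^1$-valued functions of $P\in\mathcal H^3$ and of the parameters.

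\emph{Step 1: linearization.} The derivative of $\cT_\omega/F_*$ at $P=1$ is $M(\omega\partial)$, where
\[
M(z)=\frac1{F_*^2}\Big[\frac q{1+2\nu+z}-\frac{m^2}{(1+\nu)(1+\nu+z)}\Big].
\]
We have $M(0)=1$ and $M'(0)=F'(\nu)/F_*=0$. Define $\alpha,\beta>0$ by
$1+\alpha z+\beta z^2=(1+\frac z{1+\nu})(1+\frac z{1+2\nu})$.
The numerator of $M$ has degree at most one, so
\[
M(z)=\frac{1+\alpha z}{1+\alpha z+\beta z^2}.
\]
Let $\Delta(\omega,\Omega)=D(\jj\Omega)-M(\jj\omega)$. With $u=\beta\omega^2$, $\gamma=\alpha^2/\beta$ and $J=(u-1)^2+\gamma u$,
\[
\Delta=-D_2\Omega^2+\frac{u(u-1)}J+\jj\Big(D_1\Omega+\frac{\alpha\omega u}J\Big).
\]
The imaginary part vanishes exactly when $\Omega=-\alpha\omega u/(D_1J)$. The real part is then
\[
\frac{u^3}{J^2}\Big[\frac{(u-1)^3}{u^2}+\gamma\Big(1-\frac1u\Big)-\frac{\gamma D_2}{D_1^2}\Big].
\]
The bracket is negative for $0<u\leq1$. For $u\geq1$ it has positive derivative and tends to infinity. Therefore $\Delta$ has exactly one zero $(\omega_0,\Omega_0)$ with $\omega_0>0$. At this zero, $\Omega_0\neq0$ and the real Jacobian of $\Delta$ is invertible. By uniqueness and conjugation, $\Delta(n\omega_0,n\Omega_0)\neq0$ for all integers $|n|\geq2$. These numbers grow like $n^2$ in modulus.

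\emph{Step 2: bifurcation.} Substitute
\[
P=1+\epsilon(\cos\phi+W),\qquad K=D(\theta)+\epsilon c,
\]
where $c\in\mathbb R$, and $W\in\mathcal H^3$ has only Fourier modes $|n|\geq2$. The difference of the two sides of (\ref{wave}) vanishes at $\epsilon=0$. Its quotient by $\epsilon$ thus extends smoothly to $\epsilon=0$, and at $\epsilon=\theta=0$ it equals
\[
\big[D(\Omega\partial)-M(\omega\partial)\big](\cos\phi+W)-c .
\]
This is zero at $(c,\omega,\Omega,W)=(0,\omega_0,\Omega_0,0)$. By Step 1, its derivative in these four variables is an isomorphism onto $\mathcal H^1$: $c$ accounts for the mode $0$, $(\omega,\Omega)$ for the modes $\pm1$, and $W$ for the others. The implicit function theorem gives a solution of (\ref{wave}) for all small $(\epsilon,\theta)$. The function $K(\epsilon,\theta)$ is continuous, and $K(0,\theta)=D(\theta)$.

\emph{Step 3: the wave needs a smaller gain.} Fix a small $\epsilon_0>0$, and let $\theta=0$. Then $P$ is nonconstant, with mean $1$. Averaging (\ref{wave}) over $\phi$ gives
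\begin{equation}\label{mean}
F_*=K(\epsilon_0,0)\,\frac1{2\pi}\int_0^{2\pi}\cT_\omega P(\phi)\,d\phi .
\end{equation}
Now $\cT_\omega P(\phi)=\cS f_\phi(1)$, where $f_\phi(x)=x^\nu P(\phi+\omega\log x)$. Since
\[
\cS f(1)^2=s^2\int_0^1f^2+m^2\int_0^1\big(f-Hf(1)\big)^2,
\]
the map $f\mapsto\cS f(1)$ is an inner product norm on the continuous functions that vanish at $0$. The average of $f_\phi$ over $\phi$ is $x^\nu$, whose norm is $F_*$. No $f_\phi$ is a multiple of $x^\nu$, so the triangle inequality for this average is strict. The average in (\ref{mean}) thus exceeds $F_*$, and $K(\epsilon_0,0)<1$.

\emph{Step 4: conclusion.} Fix $\theta>0$ so small that $K_1=K(\epsilon_0,\theta)<1$. Since $K(0,\theta)>1$, every $K\in[K_1,1]$ equals $K(\epsilon,\theta)$ for some $\epsilon\in[0,\epsilon_0]$. The corresponding $P$ is of class $C^2$, and $\cT_\omega P$ is close to $F_*$. So $Z$ and $\Psi$ are continuous, vanish at $x=0$, and $\Psi(1,t)$ grows like $e^{\theta t}$. By Lemma \ref{l:grow}, the platoon is not String Stable. For $K>1$, this follows from Theorem \ref{t:main}(ii). The claim holds with $\kappa_1=K_1/F_*$.
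\end{proof}

\end{document}
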